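# TiltBiC: A Gap Function without Spurious Stationary Points for Federated Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized gap functions turn a constrained lower-level problem into one smooth penalty, and they underlie the single-loop methods BiC-GAFFA and FedBiC. These methods approach stationarity, but their lower-level feasibility is proved only under an assumption on the trajectory. We ask whether a gap function can enforce feasibility by itself. The one in use cannot: FedBiC can converge to a wrong lower-level point from an open set of initializations, even under strong convexity. We characterize the regularizers whose gap functions have no spurious stationary points on monotone problems, and show that the usual families all fail. We then construct one that succeeds. On a domain of radius $R$, the resulting *tilted gap* is at most $4R$ times its own stationarity residual, for every convex program, convex-concave saddle problem and monotone variational inequality. It yields a single-loop federated method, TiltBiC. From any initialization and at any participation rate $p$, TiltBiC attains an expected last-iterate gap of $O((pK)^{-\rho})$ and penalized stationarity of $O((pK)^{-(1-\rho)/2})$ in $K$ rounds, where $\rho\in(0,1)$ is the growth exponent of the penalty.

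## 1 Introduction

Bilevel optimization minimizes an upper-level (UL) objective over the solutions of a lower-level (LL) problem. When the LL problem has inequality constraints, Yao et al. (2025) encode its optimality conditions in a smooth regularized gap function and add that function to the UL objective as a penalty. FedBiC (Anonymous, 2026) brings this construction to federated learning, where each client evaluates its own gap from first-order information.

The construction is exact at global minimizers. A gradient method, however, finds only stationary points. Theorem 4.7 of Anonymous (2026) and Theorem 4.5 of Yao et al. (2025) therefore obtain feasibility by *assuming* that the penalized objective stays bounded while the penalty $c_k$ grows. On a compact domain, this assumption is equivalent to the gap being $O(1/c_k)$, which is the conclusion.

This leaves a basic question about the penalty. *Can a regularized gap function be stationary at a non-solution, and can the regularizer be chosen so that this never happens?*

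### 1.1 Our Approach: TiltBiC

A regularizer charges for moving from the current point $u$ to a comparison point $v$. We show that the answer depends on one sign: the charge must strictly increase when both points are translated in the direction $v-u$. The squared Euclidean distance does not change under translation, so its gap can have plateaus. We tilt it, making outward moves slightly more expensive than inward moves. Our results are as follows.

1. **Failure of the existing gap.** It has spurious local minima under polytope constraints (Proposition 3.1), and FedBiC can remain infeasible forever (Section 5).
2. **Characterization.** The sign condition is necessary and sufficient for excluding spurious stationary points. Symmetric, variable-metric, translation-invariant and Bregman regularizers all violate it (Theorem 3.2).
3. **Main result.** The tilted gap is bounded by a constant times its stationarity residual, under monotonicity alone (Theorem 3.3).
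4. **Unconditional convergence.** With the tilted gap, the boundedness assumption becomes a theorem (Theorem 4.2). Regular limit points remain stationary for the original problem (Theorem 4.4).

### 1.2 Related Works

Regularized gap functions go back to Auchmuty (1989) and Fukushima (1992). Wu et al. (1993) and Mastroeni (2003) allow general regularizers. We take from this literature the test direction $v-u$ and the use of sums of partial gradients. Its stationarity results rely on strict forms of monotonicity. For merely monotone problems, the established remedy is to shrink the regularization during the run (Zhu & Marcotte, 1993; Bigi et al., 2009; Fercoq, 2025), which degrades smoothness. Our regularizer stays fixed. Other merit functions avoid spurious points by exploiting complementarity structure (Geiger & Kanzow, 1996) or by requiring a harder global subproblem (Yamashita & Fukushima, 1997).

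The closest bilevel result is that of Alcantara et al. (2026). Their constraint qualification says that the Moreau gap has no stationary point at or above a level $\delta>0$. For convex LL objectives without functional constraints, they verify it when the objective has no nonconstant affine segment. The tilted gap has this property for every convex LL problem and every $\delta$, with the explicit modulus $\delta/(4R)$. Bai et al. (2026) add feasibility corrections to their algorithm. Shen et al. (2026) start from a nearly optimal LL point and solve nested saddle problems.

The form of our tilt is borrowed from Randers (1941) metrics, and its inward pull resembles anchoring (Halpern, 1967). We know of no earlier regularized gap function with the property in Theorem 3.3.

**Table 1: How LL feasibility is secured.** Only the first and last rows use the same type of accuracy criterion.

| Method | LL problem | Source of feasibility | Guarantee |
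|---|---|---|---|
| BiC-GAFFA, FedBiC | convex, constrained | assumption on the trajectory | $O(\epsilon^{-4})$, $p=1$ |
| Alcantara et al. (2026) | weakly convex | constraint qualification | $\tilde O(\epsilon^{-3})$, fixed $\delta$ |
| Bai et al. (2026) | convex, constrained | correction steps | limit points |
| Shen et al. (2026) | convex, constrained | warm start, nested solves | $\tilde O(\epsilon^{-4})$ |
| **TiltBiC** | convex, constrained | the penalty itself | $O(\epsilon^{-3}/p)$, any $p$ |

## 2 Problem Formulation

We study the problem of Anonymous (2026):

$$\min_{x\in X,\ \{y_i\}}\ \frac1N\sum_{i=1}^N F_i(x,y_i)\quad\text{s.t.}\quad y_i\in\arg\min_{y\in Y}\{f_i(x,y): g_i(x,y)\le0\}. \tag{1}$$

Client $i$ has $n_i$ constraints and Lagrangian $\mathcal L_i(x,y,z)=f_i(x,y)+z^\top g_i(x,y)$.

**Assumption 2.1.** The sets $X$ and $Y$ are nonempty, compact and convex. The functions $F_i,f_i,g_i$ are $C^1$ near $X\times Y$, with Lipschitz gradients on it. Both $f_i(x,\cdot)$ and the components of $g_i(x,\cdot)$ are convex. Slater's condition holds with a margin uniform in $x$. All bounds are uniform in $i$.

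We fix $M\ge\sup\|\nabla F_i\|$ and a bound $r>0$ on the $\ell_\infty$ norm of all LL multipliers. The oscillation of $f_i$ divided by the Slater margin is such a bound (Anonymous, 2026, Lemma C.4).

For a differentiable function $h$ on a convex set $U$ with normal cone $\mathcal N_U$, write
$$\operatorname{res}h(u):=\operatorname{dist}\big(0,\nabla h(u)+\mathcal N_U(u)\big).$$
A *spurious stationary point* of a gap function $h$ is a point with $\operatorname{res}h(u)=0$ and $h(u)>0$.

## 3 TiltBiC Algorithm

### 3.1 Preliminaries: Spurious Stationary Points

Put $u=(y,z)$, $v=(\theta,\lambda)$ and $\Psi_i(x;u,v)=\mathcal L_i(x,y,\lambda)-\mathcal L_i(x,\theta,z)$. The gap used by FedBiC is

$$G_{\gamma,i}(x,u)=\max_{v\in Y\times\mathbb R_+^{n_i}}\Big\{\Psi_i(x;u,v)-\frac{\|v-u\|^2}{2\gamma}\Big\}. \tag{2}$$

Unequal primal and dual proximal parameters reduce to (2) by rescaling $g_i$. This function is nonnegative and vanishes exactly at LL KKT pairs (Yao et al., 2025, Lemma 2.1). It can nevertheless have other local minima.

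**Proposition 3.1 (Polytope constraints).** *Fix $x$ and a client, and let $g(y)=Ay-b$. Suppose that $A^\top\omega=0$ for some componentwise positive $\omega$, and that $\|Ay-b\|$ has an unconstrained minimizer in the interior of $Y$. Then, for every convex $f$ and every $\gamma>0$, the gap (2) has a ray of local minimizers on $Y\times\mathbb R^{n_i}_+$ with value $\frac\gamma2\operatorname{dist}(b,\operatorname{range}A)^2>0$.*

Such an $\omega$ exists for every bounded polytope, by Stiemke's lemma. It also exists for two-sided constraints, including those in the LASSO and fairness models of Anonymous (2026). The ray meets every sufficiently large dual box.

To see whether another regularizer helps, let $U\subset\mathbb R^n$ be compact and convex. Call a $C^1$ function $\Psi(u,v)$ *admissible* if it is concave in $v$, satisfies $\Psi(u,u)=0$, and obeys

$$\langle\nabla_u\Psi(u,v),v-u\rangle\le-\Psi(u,v)\qquad(u,v\in U). \tag{3}$$

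Convexity in $u$ implies (3). Thus $f(u)-f(v)$ is admissible for convex $f$, as is $\Psi_i(x;\cdot,\cdot)$ for any convex-concave $\mathcal L_i$. So is $\langle\mathcal V(u),u-v\rangle$ for any monotone $C^1$ operator $\mathcal V$.

A *regularizer* is a $C^1$ function $\Omega(u,v)$ that is uniformly strongly convex in $v$, with $\Omega(u,u)=0$ and $\nabla_v\Omega(u,u)=0$. Define

$$G^\Omega(u)=\max_{v\in U}\{\Psi(u,v)-\Omega(u,v)\},\qquad q=\nabla_u\Omega+\nabla_v\Omega,\qquad \Delta(u,v)=\langle q(u,v),v-u\rangle.$$

**Theorem 3.2 (Characterization).**

*(a) The gap $G^\Omega$ is free of spurious stationary points for every admissible $\Psi$ if and only if $\Delta(u,v)>0$ for all $u\ne v$ in $U$.*

*In (b) and (c), let $U$ have nonempty interior and let $\Psi=f(u)-f(v)$.*

*(b) Some convex quadratic $f$ produces a spurious stationary point whenever $\Omega$ is*

- *symmetric, meaning $\Omega(u,v)=\Omega(v,u)$;*
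- *even in the displacement, meaning $\Omega(u,u+d)=\Omega(u,u-d)$, as for variable metrics;*
- *a function of $v-u$ alone; or*
- *a Bregman divergence of a $C^3$ kernel, in either order.*

*(c) If $\Omega$ is $C^3$, there is no constant $C$ such that $G^\Omega\le C\operatorname{res}G^\Omega$ on $U$ for all convex quadratics $f$.*

Here quadratics include affine functions.

### 3.2 The Tilted Gap Function

Theorem 3.2 says that a good regularizer must depend on position, distinguish a direction from its opposite, and have limited smoothness. Let $U$ lie in a ball with center $o$ and radius $R$. For $\gamma>0$, define

$$\Omega_{\rm t}(u,v)=\frac1{2\gamma}\Big(\|v-u\|^2+\frac{\langle u-o,\,v-u\rangle\,\|v-u\|}{3R}\Big),\qquad T:=G^{\Omega_{\rm t}}. \tag{4}$$

**Theorem 3.3 (Main theorem).** *The function $\Omega_{\rm t}$ is a regularizer. It is $1/(2\gamma)$-strongly convex in $v$ and has a Lipschitz gradient on $U\times U$. For every admissible $\Psi$ and every $u\in U$,*

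$$T(u)\ \le\ 4R\,\operatorname{res}T(u). \tag{5}$$

A convex function with minimum zero satisfies (5) with $2R$ in place of $4R$. The tilted gap need not be convex, yet it loses only a factor of two. The constant depends on neither $\gamma$, the dimension nor the problem.

For example, take $f(u)=u$ on an interval. Away from the left endpoint, the Euclidean gap is the constant $\gamma/2$. The tilted gap there is $\frac\gamma2\big(1-\frac{u-o}{3R}\big)^{-1}$, which slopes toward the solution.

The power of the residual in (5) cannot be raised. For $f(u)=su$ on $[-1,1]$ with small $s>0$, the Euclidean gap equals $\gamma s^2/2$ on $[0,1]$. By the mean value theorem, any differentiable function within constant factors of it has a point with value $\Theta(s^2)$ and slope $O(s^2)$.

For problem (1), take $U_i=Y\times[0,2r]^{n_i}$ and a common radius $R$. Let
$$H_i(x,u,v)=\Psi_i(x;u,v)-\Omega_{\rm t}(u,v),\qquad T_i(x,u)=\max_{v\in U_i}H_i(x,u,v).$$
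The next lemma shows that $T_i$ measures the same error as (2).

**Lemma 3.4 (Equivalence).** *Let $f_i^*(x)$ be the LL optimal value. There is a constant $C$ such that, on $X\times U_i$,*
$$\tfrac23T_i\le G_{\gamma,i}\le C\,T_i,\qquad |f_i(x,y)-f_i^*(x)|+\|[g_i(x,y)]_+\|_1\le C\sqrt{T_i}.$$

Proposition 3.1 is proved in Appendix A, and the other results of this section in Appendix B.

### 3.3 The Algorithm

TiltBiC keeps FedBiC's local states and server-side gradient table. Evaluating the tilt needs no further access to the data. With $d=v-u$,

$$\nabla_v\Omega_{\rm t}=\frac d\gamma+\frac{\|d\|(u-o)+\langle u-o,d\rangle\, d/\|d\|}{6\gamma R},\qquad \nabla_u\Omega_{\rm t}=-\nabla_v\Omega_{\rm t}+\frac{\|d\|\,d}{6\gamma R}, \tag{6}$$

and both gradients vanish at $d=0$.

**Algorithm 1 (TiltBiC).** Choose any $x^0\in X$ and $u_i^0,v_i^0\in U_i$. Set $h_i^0=0$ and $c_k=c_0(1+pk)^\rho$. In round $k$:

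1. The server sends $x^k$ to a random set of clients. Conditionally on the past, each client belongs to this set with probability $p$.
2. Each selected client evaluates gradients at $(x^k,u_i^k,v_i^k)$ and computes
$$\hat v_i^k=\operatorname{Proj}_{U_i}(v_i^k+\eta\nabla_vH_i),$$
$$\hat u_i^k=\operatorname{Proj}_{U_i}\big(u_i^k-\alpha[\nabla_uF_i/c_k+\nabla_uH_i]\big),$$
$$\hat h_i^k=\nabla_xF_i/c_k+\nabla_xH_i.$$
These become $v_i^{k+1},u_i^{k+1},h_i^{k+1}$, and $h_i^{k+1}$ is uploaded. The other clients keep their previous values.
3. The server sets $x^{k+1}=\operatorname{Proj}_X\big(x^k-\frac{p\alpha}N\sum_ih_i^k\big)$, using the table from the start of the round.

## 4 Convergence Analysis

Let $\psi_{c,i}=F_i+cT_i$. For $w=(x,u_1,\dots,u_N)$, define the residual $\mathcal R_c(w)\ge0$ by

$$\mathcal R_c(w)^2=\operatorname{dist}^2\Big(0,\frac1N\sum_i\nabla_x\psi_{c,i}+\mathcal N_X(x)\Big)+\frac1N\sum_i\operatorname{dist}^2\big(0,\nabla_u\psi_{c,i}+\mathcal N_{U_i}(u_i)\big).$$

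Applying (5) to each client and using $\|\nabla F_i\|\le M$ gives the following.

**Corollary 4.1 (Stationarity certifies feasibility).** *For every $w$ and every $c>0$,*
$$\frac1N\sum_iT_i(x,u_i)\le\frac{4R\,(M+\mathcal R_c(w))}c .$$

This statement does not depend on the algorithm. For Algorithm 1, define $\hat u_i^k$ by step 2 for every client, selected or not. Put $\hat w^k=(x^{k+1},\hat u_1^k,\dots,\hat u_N^k)$. Returning $\hat w^k$ costs one final local step per client.

**Theorem 4.2 (Increasing penalty, any participation).** *Let Assumption 2.1 hold, and let $c_0>0$, $\rho\in(0,1)$ and $p\in(0,1]$. Choose constant step sizes $\eta,\alpha$ as in (9) of Appendix C. Then there is a constant $C$, independent of $N$, $p$, $K$ and the initialization, such that for all $K\ge1/p$,*

$$\mathbb E\,\frac1N\sum_iG_{\gamma,i}(x^K,u_i^K)\le\frac C{(pK)^\rho},\qquad \frac1K\sum_{k=K}^{2K-1}\mathbb E\,\mathcal R_{c_k}(\hat w^k)^2\le\frac C{(pK)^{1-\rho}} .$$

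*Almost surely, every limit point of the iterates is feasible for (1), and $\liminf_k\mathcal R_{c_k}(\hat w^k)=0$.*

**Remark 4.3.** The first bound is stated for FedBiC's own gap. It implies that the penalized objective stays bounded in expectation, and deterministically when $p=1$.

Take $\rho=1/3$ and draw $k$ uniformly from $[K,2K)$. By Corollary 4.1, $\hat w^k$ has expected residual and gap at most $\epsilon$ after $O(\epsilon^{-3}/p)$ rounds. The increasing-penalty guarantee of Anonymous (2026) gives $O(\epsilon^{-4})$, assuming boundedness and $p=1$.

If the accuracy is known in advance, the untilted gap can also be kept small by first solving the LL problems and then fixing a large penalty. Theorem 4.2 needs neither a target accuracy nor a warm start.

The center $o$ is arbitrary, so one may worry that it biases the UL solution. At regular limit points it does not.

**Theorem 4.4 (Relation to the original problem).** *Let $c_j\to\infty$, $w^j\to\bar w$ and $\mathcal R_{c_j}(w^j)\to0$. Then each $\bar u_i$ is an LL KKT pair.*

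*Suppose also that, for each $i$, the functions $f_i,g_i$ are $C^2$ near $(\bar x,\bar y_i)$ and $\bar y_i\in\operatorname{int}Y$. Assume linearly independent active constraint gradients, strict complementarity and the second-order sufficient condition there. Then the LL solutions $y_i^*(x)$ are unique and $C^1$ near $\bar x$, and $\varphi(x)=\frac1N\sum_iF_i(x,y_i^*(x))$ satisfies $0\in\nabla\varphi(\bar x)+\mathcal N_X(\bar x)$.*

The proofs are in Appendices C and D.

## 5 Analytical Examples

Two exactly analyzable instances show that FedBiC's boundedness assumption cannot be dropped. In both, FedBiC runs with one client, $\gamma=1$, outer steps $\alpha/c_k$, and any number $E\ge1$ of inner steps of size $\eta$. The penalty is any nondecreasing sequence $c_k\to\infty$. Proofs are in Appendix A.

### 5.1 A Linear Lower Level with an Exact Start

Let $Y=[0,3]$, $f=y$, $g=y-4$ and $F=-My$. The LL solution is $y=0$.

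**Proposition 5.1.** *Let $\eta\le1$ and $M\ge c_0(1+3/\alpha)$. Started at the KKT pair $(0,0)$, FedBiC has $y^k=3$ and $G_\gamma=1/2$ for all $k\ge1$.*

FedBiC's step-size conditions involve $F$ only through the Lipschitz constant of $\nabla F$, so they do not exclude this instance.

### 5.2 A Strongly Convex Lower Level

Let $Y=[-2,2]$, $f=\frac12(y-\frac12)^2$ and $g=(y-1,\,-y-1)$. The LL solution is $y=1/2$, and neither constraint is active there. Let FedBiC use the dual box $[0,r]^2$ with $r\ge3$. The explicit multiplier bound recalled in Section 2 gives $r=25/8$.

**Proposition 5.2.** *For each $\eta\in(0,1/2]$ there are $\alpha_0,\delta>0$ with the following property. Let $F$ be any UL objective, and let $\alpha\le\alpha_0$ and $c_0\ge M/\delta$. From every $(y^0,z^0)$ within distance $\delta$ of $(0,\frac94,\frac74)$, FedBiC has $y^k\to0$ and $G_\gamma\to1$.*

Smaller steps, a larger penalty and more inner iterations therefore do not help. By Theorem 4.2, TiltBiC converges to the correct LL solution in both examples from every start.

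## 6 Conclusion

One sign condition on the regularizer decides whether a regularized gap function can be stationary at a non-solution of a monotone problem. The usual regularizers violate it, and FedBiC can fail as a result. A small tilt satisfies it quantitatively, so stationarity certifies feasibility. Our analysis uses compact domains, convex LL problems and exact gradients. We have not evaluated TiltBiC numerically, and we do not claim that its round complexity is optimal.

# Appendix

## A Spurious Points of the Euclidean Gap

### A.1 Proof of Proposition 3.1

A Slater point $\hat y$ gives $\omega^\top b=-\omega^\top(A\hat y-b)>0$. Hence $b\notin\operatorname{range}A$.

Let $\tilde y\in\operatorname{int}Y$ minimize $\|Ay-b\|$, and let $y^\circ$ minimize $f$ over $\{y\in Y:Ay=A\tilde y\}$. The constraints of this problem are affine and hold at an interior point of $Y$, so it has a multiplier $\mu$. Since $A^\top\omega=0$, the point $y^\circ$ minimizes $\mathcal L(\cdot,\mu+t\omega)$ over $Y$ for every $t$. For all large $t$, the vector $z_t=\mu+t\omega$ satisfies $z_t>0$ and $z_t+\gamma g(y^\circ)>0$.

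On the open set where $z+\gamma g(y)>0$, the maximizing $\lambda$ in (2) is $z+\gamma g(y)$. There,

$$G_\gamma(y,z)=\frac\gamma2\|Ay-b\|^2+\Big[\mathcal L(y,z)-\min_{\theta\in Y}\Big\{\mathcal L(\theta,z)+\frac{\|\theta-y\|^2}{2\gamma}\Big\}\Big]. \tag{7}$$

The first term is minimized at $y^\circ$. The bracket is nonnegative and vanishes at $(y^\circ,z_t)$. So each such point is a local minimizer with the stated value. ∎

### A.2 Proof of Proposition 5.1

We recall FedBiC's local update for $\gamma=1$. It initializes $(\theta,\lambda)=(y^0,z^0)$. Each round first repeats the following $E$ times:
$$\theta\leftarrow\operatorname{Proj}_Y\big(\theta-\eta[\nabla_y\mathcal L(\theta,z)+\theta-y]\big),\qquad\lambda\leftarrow\big[(1-\eta)\lambda+\eta(z+g(y))\big]_+ .$$
It then sets
$$y^+=\operatorname{Proj}_Y\big(y-\alpha[\nabla_yF/c_k+\nabla_y\mathcal L(y,\lambda)-y+\theta]\big),\qquad z^+=\operatorname{Proj}_{[0,r]^{n_i}}\big(z-\alpha[\lambda-z-g(\theta)]\big).$$

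In the example $g<0$ on $Y$, so $z=\lambda=0$ throughout. In round $0$ the variable $\theta$ stays at $0$, and $y^1=\operatorname{Proj}_Y(\alpha(M/c_0-1))=3$.

While $y=3$, the inner update is $\theta\leftarrow(1-\eta)\theta+2\eta$, which preserves $\theta\le2$. The bracket in the $y$-update is then $-M/c_k+\theta-2<0$, so $y$ stays at $3$. Finally, $G_\gamma(3,0)=3-\frac52=\frac12$. ∎

### A.3 Proof of Proposition 5.2

We analyze the recursion without projections, and then check that no projection acts.

Put $\nu=z_1-z_2-\frac12$ and $s=\frac12(z_1+z_2)$. The inner targets are $\theta^*=\frac12(y-\nu)$ and $\lambda^*=z+g(y)$. At the start of a round, let $a=\theta-\theta^*$. Let $b$ be the difference and $e$ the mean of the two coordinates of $\lambda-\lambda^*$.

The inner loop multiplies $a$ by $(1-2\eta)^E$, and multiplies $b$ and $e$ by $\kappa=(1-\eta)^E\le1-\eta$. Write $\bar a,\bar b$ for the resulting errors. Substitution gives

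$$y^+=y-\alpha\big[\tfrac52y+\tfrac12\nu+\bar a+\bar b+\nabla_yF/c_k\big],\qquad \nu^+=\nu-\alpha[y+\nu-2\bar a+\bar b],$$
$$s^+=s-\alpha\kappa e,\qquad e^+=\kappa(1+\alpha)e,\qquad e^0=1.$$

For small $\alpha$, the second line gives $e^k\in[0,1]$ and $|s^k-s^0|\le2\alpha/\eta$.

Let $\xi=(y,\nu/\sqrt2)$ and $\zeta=(a,b)$. The linear part of the $\xi$-update is $I-\alpha\begin{pmatrix}5/2&1/\sqrt2\\1/\sqrt2&1\end{pmatrix}$, and the displayed matrix has eigenvalues in $[\frac12,3]$. The targets defining $\zeta$ are affine in $\xi$. So, for $\alpha\le\frac13$ and an absolute constant $C\ge1$,

$$\|\xi^+\|\le(1-\tfrac\alpha2)\|\xi\|+\alpha C\|\zeta\|+\alpha M/c_k,$$
$$\|\zeta^+\|\le(1-\eta)\|\zeta\|+\alpha C\big(\|\xi\|+\|\zeta\|+M/c_k\big).$$

Set $W=\max\{\|\xi\|,4C\|\zeta\|\}$. If $\alpha\le\eta/(6C^2)$, then
$$W_{k+1}\le(1-\tfrac\alpha4)W_k+4\alpha C^2M/c_k.$$
Hence $W_k\le\max\{W_0,16C^2M/c_0\}$ and $W_k\to0$. The initialization gives $\zeta^0=(\frac12(y^0+\nu^0),-2y^0)$, so $\sup_kW_k=O(\delta)$.

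For small $\delta$ and $\alpha_0$, the variables $y,\theta,\theta^*$ therefore stay near $0$, and $z$ stays near $(\frac94,\frac74)$. Both $\lambda$ and $\lambda^*$ stay positive. Each inner iterate lies between its starting value and its target, so no projection ever acts.

Thus $y^k\to0$ and $\nu^k\to0$. By (7), $G_\gamma=1+y^2+\frac14(y+\nu)^2\to1$. ∎

## B Regularizers and the Tilted Gap

### B.1 Two Lemmas

**Lemma B.1.** *Let $\Psi$ be admissible, let $v$ be the maximizer defining $G^\Omega(u)$, and put $d=v-u$. Then $\Sigma:=\Psi(u,v)-\langle\nabla_v\Omega(u,v),d\rangle$ is nonnegative, and*
$$\|d\|\operatorname{res}G^\Omega(u)\ \ge\ \Sigma+\Delta(u,v).$$

*Proof.* Optimality of $v$, tested against $u$, gives $\langle\nabla_v\Omega,d\rangle\le\langle\nabla_v\Psi,d\rangle$. Concavity and $\Psi(u,u)=0$ give $\langle\nabla_v\Psi,d\rangle\le\Psi(u,v)$. Hence $\Sigma\ge0$.

The maximizer is unique, so Danskin's theorem gives $\nabla G^\Omega(u)=\nabla_u\Psi-\nabla_u\Omega$. By (3),
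$$-\langle\nabla G^\Omega(u),d\rangle\ge\Psi(u,v)+\langle\nabla_u\Omega,d\rangle=\Sigma+\Delta.$$
Every vector in $\mathcal N_U(u)$ has nonpositive inner product with $d$. The inequality thus persists when such a vector is added to the gradient, and Cauchy–Schwarz finishes the proof. ∎

**Lemma B.2.** *If $\chi:S^{n-1}\to\mathbb R^n$ is continuous and even, then $\chi(e)=-te$ for some unit vector $e$ and some $t\ge0$.*

*Proof.* For $n=1$ the map is constant, and the claim is immediate. Let $n\ge2$ and suppose the claim fails. Then $(1-s)\chi(e)+se\ne0$ for all $s\in[0,1]$. So $\chi/\|\chi\|$ is homotopic to the identity and has degree one. But an even self-map of a sphere has even degree (Hatcher, 2002, Section 2.2). ∎

### B.2 Proof of Theorem 3.2

**Part (a).** Suppose $\Delta>0$ off the diagonal. At a stationary point, Lemma B.1 forces $v=u$, so $G^\Omega(u)=0$.

Conversely, suppose $\Delta(u,v)\le0$ with $d=v-u\ne0$. Write $-q(u,v)=td+b$, where $t\ge0$ and $b\perp d$. Define
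$$B=tI+\frac{bd^\top-db^\top}{\|d\|^2},\qquad \mathcal V(u')=-\nabla_v\Omega(u,v)+B^\top(u'-u).$$
Then $\mathcal V$ is monotone and $Bd=-q$. Take $\Psi(u',v')=\langle\mathcal V(u'),u'-v'\rangle$.

The $v$-gradient of $\Psi-\Omega$ vanishes at $(u,v)$, so $v$ is the unique maximizer. The competitor $u$ has value zero, so $G^\Omega(u)>0$. Moreover,
$$\nabla G^\Omega(u)=\mathcal V(u)-Bd-\nabla_u\Omega=-q-Bd=0.$$

**Part (b).** Given $u\ne v$ and a symmetric $B\succeq0$, let
$$f(u')=-\langle\nabla_v\Omega(u,v),u'-v\rangle+\tfrac12(u'-v)^\top B(u'-v).$$
Again $v$ is the maximizer at $u$. With $\mu$ the strong convexity modulus of $\Omega$,

$$G^\Omega(u)\ge\tfrac\mu2\|d\|^2,\qquad\nabla G^\Omega(u)=-q(u,v)-Bd. \tag{8}$$

The gradient vanishes if $q=-td$ with $t\ge0$ and we take $B=tI$. It also vanishes if $\Delta<0$ and we take $B=qq^\top/|\Delta|$. It remains to find such a pair in each case. Fix an interior point $u_0$ and a small $\delta>0$.

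- If $\Omega$ is symmetric, the map $e\mapsto q(u_0-\delta e,u_0+\delta e)$ is even. Apply Lemma B.2.
- If $\Omega$ is even in the displacement, then $q(u_0,u_0+\delta e)$, which is the gradient of $u\mapsto\Omega(u,u+\delta e)$ at $u_0$, is even in $e$. Apply Lemma B.2.
- If $\Omega$ depends only on $v-u$, then $q=0$.
- For a Bregman divergence with kernel $h$, in either order, $\Delta(u,u+d)=\frac12D^3h(u)[d,d,d]+o(\|d\|^3)$. If this cubic form is nonzero at some interior $u$, then $\Delta<0$ for some small $d$. Otherwise $h$ is quadratic on $U$, and $q=0$.

**Part (c).** Differentiating $\Omega(u,u)=0$ and $\nabla_v\Omega(u,u)=0$ shows that $d\mapsto q(u_0,u_0+d)$ vanishes at $0$ together with its derivative. This map is $C^2$. It therefore equals $\chi(d)+o(\|d\|^2)$ for a homogeneous quadratic map $\chi$, which is even.

Take $e$ and $t$ from Lemma B.2, and apply (8) with $u=u_0$, $d=\delta e$ and $B=t\delta I$. As $\delta\to0$, we obtain $\|\nabla G^\Omega(u_0)\|=o(\delta^2)$ while $G^\Omega(u_0)\ge\mu\delta^2/2$. ∎

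### B.3 Proof of Theorem 3.3

**Step 1: regularity.** Put $a=(u-o)/(3R)$, so that $\|a\|\le\frac13$. For $d\ne0$ and $e=d/\|d\|$, the function $d\mapsto\langle a,d\rangle\|d\|$ has gradient $\|d\|a+\langle a,d\rangle e$ and Hessian
$$ae^\top+ea^\top+\langle a,e\rangle(I-ee^\top).$$
This Hessian has norm at most $3\|a\|\le1$. The gradient extends continuously by zero at $d=0$, so it is $1$-Lipschitz in $d$. Hence $\Omega_{\rm t}(u,\cdot)$ is $1/(2\gamma)$-strongly convex.

The same gradient is linear in $a$, with operator norm at most $2\|d\|$. Also, $d\mapsto\|d\|d$ is Lipschitz on bounded sets. Thus both gradients in (6) are Lipschitz on $U\times U$.

**Step 2: the inequality.** From (4) and (6),
$$\frac{\|d\|^2}{3\gamma}\le\Omega_{\rm t}\le\frac{2\|d\|^2}{3\gamma},\qquad \Delta=\frac{\|d\|^3}{6\gamma R}\ge\frac{\|d\|}{4R}\,\Omega_{\rm t}.$$
Since $\Omega_{\rm t}$ is positively homogeneous of degree two in $d$, we have $\langle\nabla_v\Omega_{\rm t},d\rangle=2\Omega_{\rm t}$. At the maximizer, the quantity in Lemma B.1 is therefore $\Sigma=T-\Omega_{\rm t}\ge0$. Using $\|d\|\le2R$,
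$$\|d\|\operatorname{res}T(u)\ \ge\ (T-\Omega_{\rm t})+\frac{\|d\|}{4R}\,\Omega_{\rm t}\ \ge\ \frac{\|d\|}{4R}\,T .$$
If $d\neq0$, divide by $\|d\|$. If $d=0$, then $T(u)=0$. ∎

### B.4 Proof of Lemma 3.4

We drop $x$ and $i$. Let $G^U$ denote (2) with $v$ restricted to $U$, and let $\Gamma=\max_{v\in U}\Psi(u,v)$.

Concavity gives $\Psi(u,u+td)\ge t\Psi(u,u+d)$ for $t\in[0,1]$. Combining this with the bounds on $\Omega_{\rm t}$, at $t=\frac23$ and at $t=\frac34$, yields
$$\tfrac23T\le G^U\le\tfrac43T.$$
It also gives $T\ge t\Gamma-\frac{8R^2}{3\gamma}t^2$. Fix $\Lambda\ge\max\{\sup\Gamma,\,16R^2/(3\gamma)\}$ and take $t=\Gamma/\Lambda$. Then $\Gamma^2\le2\Lambda T$.

Weak duality gives $\Gamma\ge f(y)-f^*+2r\|[g(y)]_+\|_1$. An optimal multiplier gives $f(y)-f^*\ge-r\|[g(y)]_+\|_1$. Therefore
$$\max\{|f(y)-f^*|,\ r\|[g(y)]_+\|_1\}\le\Gamma\le\sqrt{2\Lambda T}.$$

Finally, the maximization over $\lambda$ in (2) separates into terms $(\lambda_j-z_j)g_j-(\lambda_j-z_j)^2/(2\gamma)$, up to a constant. The cap $\lambda_j\le2r$ matters only if $g_j>0$. In that case both the capped and uncapped maxima lie in $[0,\gamma g_j^2/2]$. Hence
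$$G^U\le G_\gamma\le G^U+\tfrac\gamma2\|[g(y)]_+\|^2\le CT.\qquad∎$$

## C Convergence Proofs

This appendix proves Theorem 4.2. Following Yao et al. (2025) and Anonymous (2026), we normalize by the penalty. Put
$$t_k=1+pk,\qquad\sigma_k=1/c_k,\qquad\phi_{k,i}=\sigma_k(F_i-\min F_i)+T_i .$$
Each $\phi_{k,i}$ is nonnegative and nonincreasing in $k$.

The function $H_i$ is smooth and $1/(2\gamma)$-strongly concave in $v$. Its maximizer $v_i^*(x,u)$ is therefore Lipschitz, and so is $\nabla T_i=\nabla_{(x,u)}H_i(x,u,v_i^*)$. Let $L\ge\max\{1,1/(2\gamma)\}$ bound the Lipschitz constants of $\nabla H_i$, $v_i^*$ and $\nabla\phi_{k,i}$. Choose

$$0<\eta\le\frac1L,\qquad\tau:=\frac\eta{2\gamma},\qquad0<\alpha\le\frac\tau{40L^2}. \tag{9}$$

With this $\eta$, one projected ascent step multiplies the squared distance to $v_i^*$ by at most $1-\tau$ (Beck, 2017, Theorem 10.29).

Write $w_i^k=(x^k,u_i^k)$, $\delta_x=\|x^{k+1}-x^k\|$ and $\delta_i=\|\hat u_i^k-u_i^k\|$. The tracking and table errors are
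$$a_i=\|v_i^k-v_i^*(w_i^k)\|^2,\qquad b_i=\|h_i^k-\nabla_x\phi_{k,i}(w_i^k)\|^2.$$
Let $\Theta_k$, $S_k$ and $\Phi_k$ be the client averages of $a_i$, $b_i$ and $\phi_{k,i}(w_i^k)$. Set
$$P_k=\frac{\delta_x^2}{(p\alpha)^2}+\frac1N\sum_i\frac{\delta_i^2}{\alpha^2},\qquad D_k=P_k+\Theta_k+S_k .$$
All these quantities, and $x^{k+1}$, are determined before the clients of round $k$ are drawn. We write $\mathbb E_k$ for the expectation over that draw. Constants $C$ may change between lines, but never depend on $N,p,k$ or the initialization.

**Step 1: objective descent.** A projected step $s^+=\operatorname{Proj}(s-\beta\tilde\xi)$ satisfies, for any vector $\xi$,
$$\langle\xi,s^+-s\rangle\le-\frac{\|s^+-s\|^2}{2\beta}+\frac\beta2\|\xi-\tilde\xi\|^2 .$$
Apply this to $x$ with $\beta=p\alpha$, and to each $u_i$ with $\beta=\alpha$. The squared gradient errors are at most $S_k$ and $L^2a_i$, respectively. Client $i$ moves with probability $p$, so $\mathbb E_k\frac1N\sum_i\|w_i^{k+1}-w_i^k\|^2\le p\alpha^2P_k$. Smoothness and $\alpha\le1/(2L)$ then give

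$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac{p\alpha}4P_k+\frac{p\alpha}2\big(L^2\Theta_k+S_k\big). \tag{10}$$

**Step 2: tracking error.** Consider $\|v_i^{k+1}-v_i^*(x^k,u_i^{k+1})\|^2$. For an inactive client it equals $a_i$. For an active client, contraction and Young's inequality bound it by $(1-\frac\tau2)a_i+\frac{3L^2}\tau\delta_i^2$. Its expectation is thus at most $(1-\frac{p\tau}2)a_i+\frac{3pL^2}\tau\delta_i^2$.

Replacing $x^k$ by $x^{k+1}$ moves the target by at most $L\delta_x$. Young's inequality with parameter $p\tau/4$ gives

$$\mathbb E_k\Theta_{k+1}\le\Big(1-\frac{p\tau}4\Big)\Theta_k+\frac{5L^2}\tau p\alpha^2P_k. \tag{11}$$

**Step 3: table error.** Consider $\|h_i^{k+1}-\nabla_x\phi_{k,i}(x^k,u_i^{k+1})\|^2$. It equals $b_i$ for an inactive client, and is at most $2L^2(a_i+\delta_i^2)$ for an active one.

Since $\sigma_k-\sigma_{k+1}\le p\sigma_k/t_k$, updating $x$ and the penalty moves the target by at most $L\delta_x+Mp\sigma_k/t_k$. Young's inequality with parameter $p/2$ gives

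$$\mathbb E_kS_{k+1}\le\Big(1-\frac p2\Big)S_k+3pL^2\Theta_k+6L^2p\alpha^2P_k+6M^2p\frac{\sigma_k^2}{t_k^2}. \tag{12}$$

**Step 4: Lyapunov descent.** Let $V_k=\Phi_k+\frac{32\alpha L^2}\tau\Theta_k+2\alpha S_k$, and combine (10)–(12). After division by $p\alpha$, the coefficients of $S_k$ and $\Theta_k$ in the drift are $-\frac12$ and $-\frac32L^2$. By (9), the coefficient of $P_k$ is at most $-\frac14+172\alpha^2L^4/\tau^2\le-\frac18$. Hence

$$\mathbb E_kV_{k+1}\le V_k-\frac{p\alpha}8D_k+12\alpha M^2p\frac{\sigma_k^2}{t_k^2}. \tag{13}$$

**Step 5: the decrease controls $V_k$.** Let $\tilde\xi_i$ be the direction used to form $\hat u_i^k$. The vector $(u_i^k-\hat u_i^k)/\alpha-\tilde\xi_i$ lies in $\mathcal N_{U_i}(\hat u_i^k)$. Its sum with $\nabla_u\phi_{k,i}(x^{k+1},\hat u_i^k)$ has norm at most $\delta_i/\alpha+L(\delta_x+\delta_i)+L\sqrt{a_i}$.

The same argument bounds the $x$-block by $(1+L\alpha)\sqrt{P_k}+\sqrt{S_k}$. Since $\nabla\psi_{c_k,i}=c_k\nabla\phi_{k,i}$,

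$$\mathcal R_{c_k}(\hat w^k)\le Cc_k\sqrt{D_k}. \tag{14}$$

We now use the tilt. Corollary 4.1 and (14) bound the average of $T_i$ at $\hat w^k$ by $C(\sigma_k+\sqrt{D_k})$. Since $T_i$ is Lipschitz, the same bound holds for the average at the points $w_i^k$.

By compactness, $\Theta_k$ and $S_k$ are uniformly bounded, so each is at most $C\sqrt{D_k}$. Thus $V_k\le C(\sigma_k+\sqrt{D_k})$, which implies $D_k\ge V_k^2/(2C^2)-\sigma_k^2$.

Let $m_k=\mathbb EV_k$. By (13) and Jensen's inequality, there are constants $\kappa_1,\kappa_2>0$ with

$$m_{k+1}\le m_k-\kappa_1p\,m_k^2+\kappa_2p\,t_k^{-2\rho}. \tag{15}$$

**Step 6: feasibility.** Choose $Q\ge\max\{\sup V_0,4\kappa_2\}$ such that $\kappa_1Q^2/16\ge\kappa_2+Q$, the supremum being over initializations. We show by induction that $m_k\le Qt_k^{-\rho}$.

If $m_k\le\frac Q4t_k^{-\rho}$, then (15) gives $m_{k+1}\le\frac Q2t_k^{-\rho}\le Qt_{k+1}^{-\rho}$, because $t_{k+1}\le2t_k$. Otherwise,
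$$m_{k+1}\le Qt_k^{-\rho}-pQt_k^{-2\rho}\le Q\big(t_k^{-\rho}-\rho p\,t_k^{-\rho-1}\big)\le Qt_{k+1}^{-\rho},$$
using $\rho\le1$ and the convexity of $t\mapsto t^{-\rho}$. Lemma 3.4 now gives the first bound of Theorem 4.2.

**Step 7: stationarity.** Summing (13) over $K\le k<2K$ and using $pK\le t_K$ gives $p\sum_k\mathbb ED_k\le Ct_K^{-\rho}$. On this range $c_k\le Ct_K^\rho$, and $t_K\le2pK$. Together with (14), this proves the second bound.

**Step 8: almost sure statements.** By (13), $V_k+12\alpha M^2p\sum_{j\ge k}\sigma_j^2/t_j^2$ is a nonnegative supermartingale. Its mean tends to zero, so it converges to zero almost surely. Hence every $T_i(w_i^k)$ tends to zero, and Lemma 3.4 makes every limit point feasible.

Step 7 provides a subsequence along which $\mathbb E\mathcal R_{c_k}(\hat w^k)^2\to0$. Fatou's lemma gives the claim about the lower limit. ∎

## D Correspondence with the Original Bilevel Problem

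We prove Theorem 4.4 by adapting the rescaling argument of Anonymous (2026, Appendix E). The new point is that the tilt contributes only at second order.

Corollary 4.1 gives $T_i(\bar x,\bar u_i)=0$. By Lemma 3.4, $\bar u_i$ is a KKT pair, so $\|\bar z_i\|_\infty\le r<2r$. Fix a client and drop its index.

**Step 1: the solution map.** Let $\mathcal K(x,u)=(\nabla_y\mathcal L,-g)$. Let $\mathcal P$ index the coordinates of $y$ and the multipliers of active constraints. Let $\mathcal I$ index the remaining multipliers.

At $(\bar x,\bar u)$, put $J=\partial\mathcal K_{\mathcal P}/\partial u_{\mathcal P}$ and $J_x=\partial\mathcal K_{\mathcal P}/\partial x$. Linear independence and the second-order condition make $J$ invertible. The implicit function theorem and strict complementarity give a $C^1$ branch of KKT pairs, with $u_{\mathcal I}=0$ and $\partial u_{\mathcal P}/\partial x=-J^{-1}J_x$ at $\bar x$.

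The second-order condition persists along this branch. Its primal part is therefore a strict local solution, and by convexity the unique solution. The client's contribution to $\nabla\varphi(\bar x)$, before averaging, is

$$\nabla_xF-J_x^\top J^{-\top}\nabla_{u_{\mathcal P}}F. \tag{16}$$

**Step 2: inactive constraints.** Let $v^j=v^*(x^j,u^j)$ and $d^j=v^j-u^j$. Since $T(\bar x,\bar u)=0$, we have $d^j\to0$. Hence $\nabla\Omega_{\rm t}(u^j,v^j)\to0$.

For $\ell\in\mathcal I$, we have $\partial_{\lambda_\ell}H\to g_\ell(\bar x,\bar y)<0$, which forces $\lambda_\ell^j=0$ for large $j$. Likewise, $\partial_{z_\ell}T\to-g_\ell(\bar x,\bar y)>0$. Since $c_j\to\infty$ and the residual vanishes, this forces $z_\ell^j=0$. So $d^j_{\mathcal I}=0$ for large $j$.

**Step 3: the adjoint system.** In the coordinates $\mathcal P$, both $u^j$ and $v^j$ are eventually interior. Thus $\nabla_{v_{\mathcal P}}H=0$, and
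$$\nabla_{u_{\mathcal P}}T=(\nabla_u\Psi+\nabla_v\Psi-q)_{\mathcal P}.$$
By (6), $q=O(\|d^j\|^2)$. Moreover,
$$\nabla_u\Psi+\nabla_v\Psi=\big(\nabla_y\mathcal L(x,y,\lambda)-\nabla_y\mathcal L(x,\theta,z),\ g(x,y)-g(x,\theta)\big),$$
and $\nabla_xT=\nabla_x\mathcal L(x,y,\lambda)-\nabla_x\mathcal L(x,\theta,z)$. First-order expansion gives
$$\nabla_{u_{\mathcal P}}T=-J^\top d^j_{\mathcal P}+o(\|d^j\|),\qquad\nabla_xT=-J_x^\top d^j_{\mathcal P}+o(\|d^j\|).$$

The local residual gives $\nabla_{u_{\mathcal P}}F+c_j\nabla_{u_{\mathcal P}}T\to0$. Since $J$ is invertible, $c_jd^j$ is bounded and $c_jd^j_{\mathcal P}\to J^{-\top}\nabla_{u_{\mathcal P}}F$.

Consequently $\nabla_xF+c_j\nabla_xT$ converges to (16). Averaging over clients, and using the vanishing $x$-residual and the closed graph of $\mathcal N_X$, gives $0\in\nabla\varphi(\bar x)+\mathcal N_X(\bar x)$. ∎
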